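\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Bounded Likelihood without a Maximum in\\ Parsimonious Gaussian Cluster-Weighted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existence of the maximum likelihood estimate is studied for the 196 parsimonious Gaussian cluster-weighted models of Dang et al.\ (2017), with at least two components, covariates, and responses. Only the 49 equal-volume models can have a bounded likelihood, and the exact sample size at which it becomes almost surely bounded is found. From that size on, 25 of them have a maximum almost surely. The other 24 have none with positive probability at every large sample size $N$. This failure can become typical as the number $d$ of responses grows. Suppose that the true groups have fixed proportions, fixed covariate distributions, and a common response covariance matrix, and that $d\ll N\ll d^2$. Let $\kappa$ be the loss in expected Gaussian response log-likelihood, per observation, from pooling the groups. If $\limsup 4N\kappa/d^2<1$, then, with probability tending to one, the equal-volume models with free response shapes and orientations have no maximum likelihood estimate. The constant is sharp for two groups fitted with two components. Finally, for one well-conditioned group and equal-volume models with variable response shapes and a common orientation, the BIC prefers two components to one whenever $d\ll N$ and $\log N\ll d$.
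\end{abstract}

\section{Introduction}

A cluster-weighted model (CWM; Gershenfeld, 1997; Ingrassia et al., 2012) describes each cluster by a distribution for the covariates and a regression for the responses. Dang et al.\ (2017) extended Gaussian CWMs to $d$ correlated responses. They imposed one of the fourteen covariance structures of Celeux and Govaert (1995) on the responses and another on the $p$ covariates. The resulting 196 models, called the eMCWM family, are fitted by maximum likelihood and compared by the Bayesian information criterion (BIC). In their simulation with $p=9$, $d=10$, and $N=1000$, too many components were selected in 54 of 100 runs. They attributed this to spurious clusters and discarded all fits with an eigenvalue below $10^{-20}$. It is natural to ask whether the constraints of the family could replace such a device. The usual degeneracy, in which one component shrinks onto a few observations (Day, 1969), is ruled out when the components have equal volumes.

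Most existence results for mixtures rely on bounds on eigenvalues or on their ratios (Hathaway, 1985; Ingrassia and Rocci, 2007; Coretto and Hennig, 2023); for CWMs, see Garc\'ia-Escudero et al.\ (2017). The closest earlier work is that of Garc\'ia-Escudero et al.\ (2020), who point out that controlling determinants still permits nearly degenerate shapes and therefore constrain the shapes too. Thresholds for existence are known in other settings, including Kronecker covariance models (Drton et al., 2021) and high-dimensional logistic regression (Cand\`es and Sur, 2020). No such threshold appears to be available for equal-volume mixtures with variable shapes.

Here, the protection that equal volumes can give is determined. First, all 196 models are classified, and the exact sample size for boundedness is obtained. For $G$ components, it is at most $G(p+d)+1$. The main result is a much larger lower bound on the sample size needed for the supremum to be attained. It concerns equal-volume models with free response shapes and orientations, fixed $p$, true groups with a common response covariance matrix, and $d\ll N\ll d^2$. With probability tending to one, there is no maximum below $N\approx d^2/(4\kappa)$, where $\kappa$ grows only logarithmically with the distance between the groups. This holds even if the model is correctly specified. For two groups and two components, a maximum exists above the same threshold. Lastly, a one-group example shows that a bounded likelihood does not protect the BIC, even at sample sizes $e^{o(d)}$.

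Sections~\ref{sec:cwm} and~\ref{sec:pars} fix the notation. The classification is stated in Section~\ref{sec:exist}, and the results for many responses in Section~\ref{sec:inf}. Examples and open questions follow in Sections~\ref{sec:ill} and~\ref{sec:disc}. The proofs are in the appendices.

\section{Cluster-weighted models}\label{sec:cwm}

Let $(x_i,y_i)\in\R^p\times\R^d$, $i=1,\dots,N$, be the sample, with $p,d\ge2$. Write $q=p+d$ and $x^*=(1,x')'$. The log-likelihood of a Gaussian CWM is
\[
\ell(\vartheta)=\sum_{i=1}^N\log\sum_{g=1}^G\pi_gf_g(x_i,y_i),\qquad
f_g(x,y)=\phi_d(y|B_g'x^*,\Sigma_{Yg})\,\phi_p(x|\mu_g,\Sigma_{Xg}).
\]
The weights are positive, the covariance matrices are positive definite, and the components need not be distinct. A maximum likelihood estimate (MLE) always means a global maximizer, and $\ell^*=\sup\ell$.

For an ordered partition $\cT=(T_1,\dots,T_G)$ of $\{1,\dots,N\}$, with empty parts allowed, let
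\[
\ell_c(\vartheta,\cT)=\sum_{g=1}^G\sum_{i\in T_g}\log\{\pi_gf_g(x_i,y_i)\}.
\]
Then $e^{\ell(\vartheta)}=\sum_{\cT}e^{\ell_c(\vartheta,\cT)}$. The maximum \emph{a posteriori} (MAP) partition gives the largest term, so it satisfies
\begin{equation}\label{eq:map}
\ell_c(\vartheta,\cT)\ge\ell(\vartheta)-N\log G.
\end{equation}

\section{Parsimonious Models}\label{sec:pars}

Each factor of $f_g$ will be called a \emph{block}. A block is a Gaussian regression of an outcome $u\in\R^m$ on a regressor $v\in\R^s$. The response block has $(u,v)=(y,x^*)$, and the covariate block has $(u,v)=(x,1)$.

In either block, write $\Sigma_g=\lambda_g\Gamma_g\Delta_g\Gamma_g'$, with $\Gamma_g$ orthogonal, $\Delta_g$ diagonal, and $|\Delta_g|=1$. Three letters record whether the volume $\lambda_g$, the shape $\Delta_g$, and the orientation $\Gamma_g$ are equal across components (E), variable (V), or the identity (I). As in the M-steps of Celeux and Govaert (1995), with which the family is fitted, no order is imposed on the entries of $\Delta_g$. A model is named by its response structure followed by its covariate structure, as in EVV-EEE.

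Table~\ref{tab:k} lists the seven equal-volume structures. For each, unit eigenvectors $\gamma_1,\dots,\gamma_G$ for the smallest eigenvalues of $\Sigma_1,\dots,\Sigma_G$ can be chosen in the compact set $\cK$ shown there. Its dimension is denoted by $k(m)$.

\begin{table}[ht]
\centering
\caption{The equal-volume structures and their directions of smallest variance.}\label{tab:k}
\smallskip
\begin{tabular}{llr}
\hline
Structure & Tuples $(\gamma_1,\dots,\gamma_G)$ in $\cK$ & $k(m)$\\
\hline
EII, EEI, EVI & Coordinate vectors & $0$\\
EEE & One common unit vector & $m-1$\\
EVE & Columns of one orthogonal matrix, repeats allowed & $\sum_{g=1}^G(m-g)_+$\\
EEV, EVV & Arbitrary unit vectors & $G(m-1)$\\
\hline
\end{tabular}
\end{table}

\section{Boundedness and Existence}\label{sec:exist}

If both blocks have equal volumes, with entries $k_Y$ and $k_X$ in Table~\ref{tab:k}, put
\[
N_0=\max\{G(p+1)+k_Y(d),\ G+k_X(p)\}.
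\]

\begin{Thm}\label{thm:class}
Let $G,p,d\ge2$, and let the sample have an everywhere positive Lebesgue density.
\begin{enumerate}
\item[(a)] In the 147 models with variable volumes in some block, $\ell^*=\infty$.
\item[(b)] In the other 49 models, almost surely, $\ell^*<\infty$ if and only if $N>N_0$.
\item[(c)] In the 25 of these with no EVE or EVV block, an MLE exists almost surely when $N>N_0$.
\item[(d)] In the remaining 24, for every $N\ge G^2(p+d)$, there is no MLE with positive probability.
\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

The mechanism in (d) is that a component can flatten onto a hyperplane while spreading along it, at constant volume. Its density then tends to its peak value at every observation on the hyperplane. The samples constructed for (d) contain gross outliers. The next section shows that none are needed when there are many responses.

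\section{Inference with Many Responses}\label{sec:inf}

In this section, the observations are independent draws from a Gaussian CWM with $G_0\ge1$ groups, and $d\to\infty$. The integers $p$, $G_0$, and $G$, the true weights, and the true covariate distributions are fixed. The groups share a response covariance matrix $\Sigma_0$. This matrix and the true regression coefficients may depend arbitrarily on $d$.

\subsection{Parameter Estimation}

Let $\Sigma_{\rm pool}$ be the residual covariance matrix in the population least squares regression of $Y$ on $(1,X)$, with the groups ignored. The separation of the groups is measured by
\[
\kappa=\tfrac12\log\bigl(|\Sigma_{\rm pool}|/|\Sigma_0|\bigr)\ge0.
\]

\begin{Thm}\label{thm:main}
Fit $G\ge2$ components with response structure EVV and any equal-volume covariate structure. Suppose that $N/d\to\infty$ and $N/d^2\to0$. Then the likelihood is almost surely bounded for large $d$, and the following hold with probability tending to one.
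\begin{enumerate}
\item[(a)] If $\limsup 4N\kappa/d^2<1$, there is no MLE. Moreover, the MAP partition of every $\vartheta$ with $\ell(\vartheta)\ge\ell^*-N$ places all but at most $(G-1)(q+\sqrt d)$ observations in one cluster.
\item[(b)] If $G=G_0=2$ and $\liminf4N\kappa/d^2>1$, an MLE exists.
\end{enumerate}
\end{Thm}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The constant can be anticipated by comparing two uses of a second component. Separating two true groups gains about $N\kappa$, and fitting a second covariance matrix gains a further $d^2/4$. Flattening the component onto $q$ observations gains about $d/2$ at each, or $d^2/2$ in all. The gains balance at $N\kappa=d^2/4$.

This comparison does not decide whether the supremum is attained. A component covering $q+1$ nearly coplanar observations has a nonsingular optimal covariance matrix, and it collects the gain at one more observation. Most of the proof serves to exclude such components. An MLE is shown to require nearly coplanar sets. For $N\le d^{1.4}$ there are none. For larger $N$ they are too rare for any of them to have errors as large as the largest in the sample. This costs order $d^{3/2}\sqrt{\log d}$ in log-likelihood, whereas the extra observations are worth only order $d$.

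\subsection{Model Selection}

Under EVE, an additional component has only $O(d)$ parameters, but it can still flatten onto order $d$ observations. Below, the BIC is $2\ell^*$ minus $\log N$ times the number of free parameters.

\begin{Thm}\label{thm:bic}
Let $G_0=1$, and let the condition number of $\Sigma_0$ be bounded. Fit response structure EVE with any equal-volume covariate structure. If $N/d\to\infty$ and $\log N=o(d)$, then, with probability tending to one, $\ell^*$ for $G=2$ exceeds $\ell^*$ for $G=1$ by at least $d^2/6$, and the BIC prefers two components to one.
\end{Thm}
\begin{proof}
See Appendix~\ref{app:bic}.
\end{proof}

\section{Illustrations}\label{sec:ill}

For $p=9$, $d=10$, and $G=4$, Theorem~\ref{thm:class} gives $N_0=49$ for EEE-EEE and $N_0=76$ for EVV-EVV. At $N=1000$ both likelihoods are almost surely bounded, but only the first has a maximum with probability one.

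Next, take two equally likely groups with the same covariate distribution and slopes, and with intercepts at Mahalanobis distance $D$. Then $\kappa=\frac12\log(1+D^2/4)$, and the two-component EVV-EEE model is correctly specified. Its likelihood is bounded once $N>2(p+d)$. If $D=d^\alpha$ with $\alpha>0$, however, the threshold of Theorem~\ref{thm:main} is
\[
N\sim\frac{d^2}{4\alpha\log d}.
\]
If instead $N\sim d^{3/2}$, the threshold is $\log D\sim\sqrt d/4$. Groups that are $e^{\sqrt d/5}$ standard deviations apart are then merged by every nearly optimal fit, and no MLE exists.

\section{Discussion}\label{sec:disc}

Equal volumes in both blocks give a bounded likelihood with a sample size linear in the dimension. In 25 of the 196 models they also guarantee a maximum. With EVV responses, in the setting of Theorem~\ref{thm:main}, a nearly quadratic sample size is needed even for polynomially separated groups. The difficulty lies in the likelihood itself, so a more thorough search for the global maximum cannot remove it. The results do not exclude useful local maximizers, which an EM algorithm may find.

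Several cases remain open. The constant $1/4$ is proved sharp only for $G=G_0=2$. With more groups, partial merging should matter. The limiting probability of existence is not determined for EVE, for $p$ comparable to $d$, or for overfitted models in fixed dimension.

\appendix
\section*{Appendix}

For a set $T$ of observations, $W_T$ is the matrix of residual sums of squares and products from the least squares fit on $T$, in the block under discussion. The squared Mahalanobis distance of observation $i$ from component $g$ in that block is $M_{ig}$. Thus $\sum_{i\in T}M_{ig}\ge\tr(\Sigma_g^{-1}W_T)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Proof of Theorem~\ref{thm:class}}\label{app:class}

Constants in this appendix may depend on the sample. Almost surely, in each block, any $s$ of the $v_i$ are linearly independent, as are any $s+m$ of the $(v_i,u_i)$. Also, $W_T$ has a positive diagonal whenever $|T|>s$.

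\paragraph{Part (a).} In a block with variable volumes, let component 1 fit one observation exactly, with covariance matrix $\lambda I$. Set all other covariance matrices to $I$, and let $\lambda\to0$.

\paragraph{Part (b).} Suppose that $N\le Gs+k(m)$ in some block. Take parts of sizes at most $s+k_g$, so that $W_{T_g}$ has rank at most $k_g$, where:
\begin{itemize}
\item $k_g=0$ for EII, EEI, and EVI;
\item $k_1=m-1$ and $k_g=0$ for $g>1$, for EEE;
\item $k_g=(m-g)_+$ for EVE;
\item $k_g=m-1$ for EEV and EVV.
\end{itemize}
In the first case, take $\Sigma_g=\eta I$. In the others, there is a tuple in $\cK$ with $W_{T_g}\gamma_g=0$ for all $g$. For EVE, it is obtained by choosing $\gamma_g$ orthogonal to its predecessors for $g\le m$, and $\gamma_g=\gamma_1$ afterwards. Take $\Sigma_g=I-(1-\eta)\gamma_g\gamma_g'$. With least squares coefficients and the other block fixed, $\ell_c\to\infty$ as $\eta\to0$.

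Now suppose that $N>Gs+k(m)$, and fix the regressors and a partition. Consider the outcomes for which some tuple in $\cK$ and some $b_g\in\R^s$ satisfy $\gamma_g'u_i=b_g'v_i$ for all $g$ and $i\in T_g$. They form a semialgebraic set of dimension at most $k(m)+Gs+N(m-1)<Nm$, hence a null set. By compactness, almost surely, $\sum_g\gamma_g'W_{T_g}\gamma_g\ge c$ for all partitions and all tuples in $\cK$. Let $\sigma_g^2\le\lambda$ be the smallest eigenvalue of $\Sigma_g$. The block contributes to $\ell_c$ at most
\begin{equation}\label{eq:block}
-\frac{Nm}2\log(2\pi\lambda)-\frac{c}{2\max_g\sigma_g^2}
\le-\frac{Nm}2\log(2\pi\lambda)-\frac c{2\lambda},
\end{equation}
which is bounded above. If $N>N_0$, this applies to both blocks.

\paragraph{Part (c).} Take a maximizing sequence. By \eqref{eq:map} and \eqref{eq:block}, both volumes stay in a compact subset of $(0,\infty)$, and $\max_g\sigma_g^2$ stays away from zero. Under EII, EEI, EEE, and EEV, all $\sigma_g^2$ are equal, so the covariance matrices stay in a compact set of positive definite matrices. Pass to a subsequence on which the weights and all $f_g(x_i,y_i)$ converge. Let $A_g$ be the set of $i$ for which the latter limit is positive. On $A_g$, the distances $M_{ig}$ are bounded in both blocks.

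Consider each component in each block. If $|A_g|\le s$, replace the coefficients by fixed ones that interpolate $A_g$; under EVI, also replace $\Sigma_g$ by $\lambda I$. This does not decrease $f_g$ on $A_g$. If $|A_g|>s$, make no change. Under EVI, the positive diagonal of $W_{A_g}$ then bounds every variance from below, and the determinant bounds it from above. Under all five structures, the residuals on $A_g$ are therefore bounded, and so are the coefficients.

The modified sequence has a limit point with log-likelihood at least $\ell^*$. A component with weight zero can be replaced by a copy of another, with the weight shared. This gives an MLE.

\paragraph{Part (d).} Work in an EVE or EVV block. Split the indices into sets $C_1,\dots,C_{G-1}$, each larger than $Gq$, and a set $S$ of size $s+m-1\le q$. This is possible for $N\ge G^2q$. Fix distinct $a_1,\dots,a_{G-1}\in\R^m$. Given a base sample, replace its outcomes by
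\[
u_i(t)=u_i+ta_h\quad(i\in C_h),\qquad u_i(t)=tu_i\quad(i\in S).
\]
For almost every base sample, the equations $\gamma'u_i=b'v_i$, $i\in S$, have a solution with $\|\gamma\|=1$ that is unique up to sign. Moreover, $\gamma'a_h\ne b'v_i$ for $i\in C_h$, and $u_i\neq a_h$ for $i\in S$. It suffices to show that such a base sample gives no MLE for all large $t$. Indeed, one integer $t$ then works for a set of base samples of positive measure, and the transformation is affine and invertible.

Suppose that MLEs exist along a sequence $t\to\infty$. Constants below do not depend on $t$. The partition $(C_1,\dots,C_{G-1},S)$ shows that $\ell^*\ge-C$. To see this, use least squares coefficients and identity covariance matrices, except for component $G$ in the chosen block. Give it variance $\eta^{m-1}$ along $\gamma$ and $1/\eta$ in the orthogonal directions, and let $\eta\to0$. If the chosen block is that of the covariates, the $p$ responses in $S$ are interpolated.

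Every partition has a part with at least $q+1$ members of $C_1$, whose residual matrices do not depend on $t$. Hence the bound on the right of \eqref{eq:block} holds uniformly in $t$, and both fitted volumes stay in a compact subset of $(0,\infty)$. All component densities are then bounded above. Since $\ell^*\ge-C$, each observation has $\pi_gf_g\ge c$ at its MAP component.

For each $h$, some MAP part contains $q+1$ members of $C_h$. In the chosen block, that component has its covariance matrix in a compact set and has fitted values $ta_h+O(1)$. Its density outside $C_h$ tends to zero. These $G-1$ components are therefore distinct, and the remaining one, say $G$, is the MAP component throughout $S$. Put $M=\sum_{i\in S}M_{iG}$, so that $0<M\le C$.

Because $W_S\succeq ct^2(I-\gamma\gamma')$, the $m-1$ largest eigenvalues of $\Sigma_G$ are at least $ct^2/M$. Its smallest eigenvalue thus satisfies $\sigma^2\le CM/t^2$. Let $\hat\gamma$ be the corresponding unit eigenvector, and let $\hat b'v$ be the fitted mean of $\hat\gamma'u$. Then
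\[
\sum_{i\in S}(\hat\gamma'u_i-t^{-1}\hat b'v_i)^2\le M\sigma^2/t^2\le CM^2/t^4 .
\]
Up to sign, it follows that $(\hat\gamma,\hat b/t)=(\gamma,b)+O(M/t^2)$. For $i\notin S$, the residual along $\hat\gamma$ is consequently at least $ct$ in absolute value. The density $f_G$ there is at most $C\exp(-ct^4/M)=o(M)$.

Rotate all covariance matrices of the block by one rotation, of angle $O(M/t^2)$, that takes $\hat\gamma$ to $\gamma$. For $g<G$, this changes $f_g$ by $O(M/t^2)$, uniformly in its argument. Then refit component $G$ on $S$ in this block, and flatten it along $\gamma$ at fixed volume. These changes respect both EVE and EVV. In the limit, its distances on $S$ vanish, so $\pi_Gf_G$ increases by at least $cM_{iG}$ at each $i\in S$. The mixture densities at the observations are bounded above and away from zero. Hence $\ell$ increases by at least $cM-o(M)>0$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

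\subsection{Preliminaries}

Boundedness follows from Theorem~\ref{thm:class}. From now on, $W_T$ and $M_{ig}$ refer to the response block. Assertions about the sample hold with probability tending to one. Constants do not depend on $d$, and error terms are uniform over the sets considered. Note that $\log N=O(\log d)$.

The following standard facts are used.
\begin{enumerate}
\item[(F1)] If $\rho\sim\chi^2_\nu$, then $|\rho-\nu|\le2\sqrt{\nu x}+2x$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000). For $t<\nu/2$ and $\tau<1/2$, direct integration gives
\[
\E(\rho^{-t}e^{\tau\rho})=2^{-t}(1-2\tau)^{t-\nu/2}\,\Gamma(\nu/2-t)/\Gamma(\nu/2).
\]
By Cram\'er's moderate deviation theorem, $P(\rho\ge\nu+2\sqrt{\nu x})=e^{-(1+o(1))x}$ if $x\to\infty$ and $x=O(\log\nu)$.
\item[(F2)] The singular values of an $n\times m$ standard Gaussian matrix, $n\ge m$, lie within $\sqrt m+x$ of $\sqrt n$. A 1-Lipschitz function of its entries lies within $x$ of its mean. Each statement fails with probability at most $2e^{-x^2/2}$ (Davidson and Szarek, 2001).
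\item[(F3)] If $A$ is a standard $m\times m$ Wishart matrix with $n\ge m$ degrees of freedom, and $w\ne0$ is independent of $A$, then $\|w\|^2/(w'A^{-1}w)\sim\chi^2_{n-m+1}$, independently of $w$ (Muirhead, 1982, Theorem 3.2.12).
\end{enumerate}

The EVV structure and $\kappa$ are invariant under invertible linear maps of $y$. Assume therefore that $\Sigma_0=I$ and that the true regression functions vanish outside the first $r=G_0(p+1)$ coordinates. Let $e_i$ consist of the last $d-r$ coordinates of $y_i$. Let $\omega_i$ consist of the products of $x_i^*$ with the $G_0$ group indicators, together with the first $r$ errors. The law of $\omega_i$ is fixed, with Gaussian tails and a nonsingular second moment matrix. Both $x_i^*$ and the first $r$ responses are linear in $\omega_i$. The $e_i$ are standard Gaussian and independent of the $\omega_i$.

Put
\[
Q(T)=\sum_{i\in T}\|e_i\|^2,\qquad V(T)=d|W_T|^{1/d},\qquad V(\cT)=\sum_gV(T_g),
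\]
and write $Q_0$, $V_0$, and $W$ for the full sample. Up to the factor $d$, $V(\cT)$ is the regression form of the clustering criterion of Maronna and Jacovkis (1974). Note that $V(T)=0$ for $|T|\le q$. By (F1),
\begin{equation}\label{eq:norms}
\|e_i\|^2=d+O(\sqrt{d\log d}),\qquad Q_0=Nd+o(d^2).
\end{equation}
At volume $\lambda$, the infimum of $\sum_{i\in T}M_{ig}$ is $V(T)/\lambda$, by the arithmetic--geometric mean inequality. The supremum of the response part of $\ell_c(\cdot,\cT)$ is thus $\Psi(V(\cT))$, where
\[
\Psi(v)=-\frac{Nd}2\log\frac{2\pi e\,v}{Nd}.
\]

For $|T|=k>q$, Bartlett's decomposition gives $|W_T|=\prod_{j=1}^d\rho_j$. Here $\rho_j$ is the squared distance of the $j$th response column from the span of the regressor columns and the earlier response columns. Condition on the labels, the covariates, and those earlier columns. Then $\rho_j$ is $\chi^2_{k-p-j}$ for $j>r$. For $j\le r$ it is noncentral with the same degrees of freedom, hence stochastically larger. Also, $Q(T)=\sum_{j>r}\rho_j+\beta$, where $\beta$ is chi-square with $\sum_{j>r}(p+j)=d^2/2+O(d)$ degrees of freedom.

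The covariates and weights matter only to order $N$, in the sense that, for all $\vartheta$ and $\cT$,
\begin{equation}\label{eq:sandwich}
\ell_c(\vartheta,\cT)\le\Psi(V(\cT))+CN,\qquad \ell^*\ge\Psi(V(\cT))-CN.
\end{equation}
For the second bound, take $\pi_g=1/G$, $\mu_g=0$, and $\Sigma_{Xg}=I$. For the first, write $x_i$ as an $N(0,\sigma^2I)$ vector plus an independent vector, with $\sigma>0$ fixed. The determinant of the covariate scatter matrix of $T$ is then a product of $p$ factors, each stochastically at least $\sigma^2\chi^2_{|T|-p}$. If $|T|\ge N/G$ and $c$ is small, each factor is below $cN$ with probability at most $3^{-N}$. By a union bound, the largest part of every partition has determinant at least $(cN)^p$. The covariates therefore contribute at most $-\frac{Np}2\{\log(2\pi\lambda_X)+c/\lambda_X\}\le CN$.

\subsection{Three lemmas}

\begin{Lem}\label{lem:det}
There is a constant $C_0$ such that, for every fixed $K\ge3$:
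\begin{enumerate}
\item[(i)] $Q(T)-V(T)\le d^2/2+C_0d^3/|T|+o(d^2)$ whenever $|T|\ge2q$;
\item[(ii)] $V(T)\ge d(a+d/3)\,d^{-5K/\min(a,\sqrt d)}$ whenever $|T|=q+a\le Kd$ and $a\ge1$;
\item[(iii)] $N\log|W/N|=2N\kappa-d^2/2+o(d^2)$.
\end{enumerate}
\end{Lem}
\begin{proof}
(i) Let $k=|T|$. Since $V(T)\ge kd+k\sum_j\log(\rho_j/k)$, we have $Q(T)-V(T)\le\beta+\Xi$, where
\[
\Xi=\sum_{j>r}\{\rho_j-k-k\log(\rho_j/k)\}+\sum_{j\le r}k\log(k/\rho_j).
\]
Apply (F1) with $t=k/8$, $\tau=1/8$, and $\nu=k-p-j\in[k/2,k]$. By Stirling's formula, a term with $j>r$ contributes $k\varphi(\nu/k)+O(1)$ to $\log\E e^{\Xi/8}$, where
\[
\varphi(x)=\Bigl(\frac x2-\frac18\Bigr)\log\frac{4x-1}3-\frac x2\log x.
\]
As $\varphi(1)=\varphi'(1)=0$, this contribution is $O(1+d^2/k)$. Each term with $j\le r$ contributes at most $Ck$. Hence $\Xi\le C_0d^3/k+CN$ except with probability $e^{-N}$. By (F1), $\beta\le d^2/2+O(d\sqrt N+N)$ except with probability $2e^{-N}$. A union bound over the $2^N$ sets proves (i).

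(ii) The degrees of freedom are now $\nu=a,\dots,a+d-1$. Take $t=0.45\min(a,\sqrt d)$, so that $2t\le0.9\nu$. The digamma function is increasing and is at least $\log x-1/x$. Thus (F1) gives
\[
\log\E(\chi^2_\nu)^{-t}\le-t\{\log(\nu-2t)-2/(\nu-2t)\}\le-t(\log\nu-C\sqrt d/\nu).
\]
The sum of $\sqrt d/\nu$ over these $\nu$ is $o(d)$. By superadditivity, the geometric mean of the $\nu$ is at least $a-1+(d!)^{1/d}\ge a-1+d/e$. For large $d$, it follows that $\E|W_T|^{-t}\le(a+d/3)^{-td}$, and so
\begin{equation}\label{eq:small}
P\{V(T)\le x\,d(a+d/3)\}\le x^{td}\qquad(x>0).
\end{equation}
Take $x=d^{-5K/\min(a,\sqrt d)}$. The right side is $d^{-2.25Kd}$, and there are at most $d^{2Kd}$ sets.

(iii) The sample second moment matrix of the $\omega_i$ lies between $1-o(1)$ and $1+o(1)$ times its expectation. The same then holds for every linear image, so $\sum_{j\le r}\log(\rho_j/N)=2\kappa+o(1)$. For $j>r$, $N\log(\rho_j/N)=\rho_j-N+O((\rho_j-N)^2/N)$. The linear terms sum to $-d^2/2+O_P(\sqrt{Nd})$, and the remainders sum to $O_P(d+d^3/N)$.
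\end{proof}

Call $T$ \emph{flat} if $|T|=q+1$ and $V(T)\le d^{1.01}$.

\begin{Lem}\label{lem:flat}
If $N\le d^{1.4}$, there is no flat set. If $N>d^{1.4}$, every flat set satisfies
\[
Q(T)\le(q+1)d+2d^{3/2}\sqrt{\log(N/d^{1.4})},
\]
whereas at least $Gq$ observations satisfy $\|e_i\|^2\ge d+2\sqrt{d\log(N/d^{1.1})}$.
\end{Lem}
\begin{proof}
By \eqref{eq:small}, the expected number of flat sets is at most
\[
\binom N{q+1}(3d^{-0.99})^{0.45d}\le(N/d^{1.44})^d
\]
for large $d$. This proves the first assertion.

For the second, let $L=\log(N/d^{1.4})$ and $\tau=\sqrt{L/d}$. Tilting the law of the sample by $e^{\tau Q(T)}$ multiplies the $e_i$, $i\in T$, by $(1-2\tau)^{-1/2}\ge1$. This increases $V(T)$, so
\[
\E\bigl(e^{\tau Q(T)};\,T\text{ flat}\bigr)\le(1-2\tau)^{-(q+1)d/2}P(T\text{ flat}).
\]
By Markov's inequality, $T$ is flat and violates the stated bound with probability at most $e^{-dL+o(d)}P(T\text{ flat})$. The expected number of such sets is at most $d^{-0.04d}e^{o(d)}\to0$.

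By (F1), the count in the last assertion is binomial with mean $d^{1.1+o(1)}$.
\end{proof}

Let $\zeta_i=(1,x_i',y_i')'$, and let $H$ be the orthogonal projection of $\R^N$ onto the column space of the matrix with rows $\zeta_i'$. Define $\Lambda(R)=N\log(|W|/|W_{R^c}|)$, so that
\begin{equation}\label{eq:delete}
V(R^c)=V_0e^{-\Lambda(R)/(Nd)},\qquad\Psi(V(R^c))=\Psi(V_0)+\Lambda(R)/2.
\end{equation}

\begin{Lem}\label{lem:del}
We have $NH_{ii}=d+o(d)$ for all $i$. For fixed $K$ and $k=|R|\le Kd$, the operator norm $\|H_{RR}\|$ is $o(1)$, and $\Lambda(R)=kd+o(d^2)$. If $N>d^{1.4}$, then
\begin{equation}\label{eq:fine}
\Lambda(R)=Q(R)+\frac{kd(k+d)}{2N}+o(d^{3/2}).
\end{equation}
\end{Lem}
\begin{proof}
Let $\Pi$ project onto the span of the regressor columns and the first $r$ response columns. Then $\Pi_{ii}\le C\|\omega_i\|^2/N\le C(\log d)/N$. By the Cauchy--Schwarz inequality, also $\tr\Pi_{RR}\le C\sqrt{k/N}=o(1)$. Let $E$ have rows $e_i'$, and let $\tilde E=(I-\Pi)E$ have rows $\tilde e_i'$. Then $H=\Pi+J$, with $J=\tilde E(\tilde E'\tilde E)^{-1}\tilde E'$.

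Condition on $\Pi$, and choose an orthonormal basis of $\ker\Pi$ whose first vector is proportional to the $i$th column of $I-\Pi$. In this basis, $\tilde E$ is a standard Gaussian matrix with first row $\tilde e_i'/\sqrt{1-\Pi_{ii}}$. The rank-one inversion formula and (F3) give $\|\tilde e_i\|^2/J_{ii}\sim\chi^2_{N-p-1-r}$. Moreover, $\|\tilde e_i-e_i\|^2\sim\Pi_{ii}\chi^2_{d-r}$. By (F1),
\begin{equation}\label{eq:lev}
NH_{ii}=\|e_i\|^2+O\bigl(d\sqrt{(\log d)/N}+\log d\bigr).
\end{equation}

By (F2), $\|\tilde E'\tilde E/N-I\|=O(\sqrt{d/N})$. A union bound gives $\|E_R\|^2\le Cd\log(N/d)$ for the submatrix of rows in $R$. Also, $\|\tilde E-E\|_F=O(\sqrt d)$. Hence $\|H_{RR}\|$ is both $o(1)$ and $O(d(\log d)/N)$.

Let $\Pi^x\preceq\Pi$ project onto the regressor columns. By Sylvester's determinant identity, $|W_{R^c}|/|W|=|I-H_{RR}|/|I-\Pi^x_{RR}|$. Therefore
\[
\Lambda(R)=N\tr H_{RR}+\tfrac N2\tr(H_{RR}^2)\{1+O(\|H_{RR}\|)\}+O(d\log d).
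\]
With \eqref{eq:norms} and \eqref{eq:lev}, this gives $\Lambda(R)=kd+o(d^2)$.

Now let $N>d^{1.4}$. By \eqref{eq:lev}, $N\tr H_{RR}=Q(R)+o(d^{3/2})$. The norm $\|A\|_4=[\tr\{(AA')^2\}]^{1/4}$ is 1-Lipschitz, and $\E\|E_R\|_4^4=k(d-r)(k+d-r+1)$. By (F2) and a union bound, $\|E_R\|_4$, and hence $\|\tilde E_R\|_4$, is within $O(\sqrt{d\log d})$ of the fourth root of this expectation. Consequently,
\begin{align*}
N\tr(H_{RR}^2)&=N\tr(J_{RR}^2)+O(d\log d)\\
&=N^{-1}\bigl\{kd(k+d)+O(d^{11/4}\sqrt{\log d})\bigr\}\bigl\{1+O(\sqrt{d/N})\bigr\}+O(d\log d)\\
&=kd(k+d)/N+O(d^{1.4}).
\end{align*}
This is $O(d^{1.6})$, and $\|H_{RR}\|=O(d^{-0.4}\log d)$, so \eqref{eq:fine} follows.
\end{proof}

\subsection{Proof of part (a)}

\paragraph{Step 1: nearly optimal partitions.}
Call a partition \emph{collapsed} if all its parts but one have sizes in $[0.9d,\ q+\sqrt d]$. By Lemma~\ref{lem:det}(iii), for some fixed $\epsilon\in(0,1)$,
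\[
V_0=Nd+2N\kappa-d^2/2+o(d^2)\le Nd-\epsilon d^2 .
\]
By Lemma~\ref{lem:del} and \eqref{eq:delete}, $V(R^c)=V_0-|R|d+o(d^2)$ when $|R|=O(d)$. A partition with $G-1$ parts of size $q$ thus has $V(\cT)=V_0-(G-1)d^2+o(d^2)$. We claim that every partition that is not collapsed has
\begin{equation}\label{eq:gap}
V(\cT)\ge V_0-(G-1)d^2+cd^2.
\end{equation}

Fix $K\ge\max(3,4C_0/\epsilon)$. If $q+\sqrt d<|T|\le Kd$, Lemma~\ref{lem:det}(ii) gives $|T|d-V(T)\le2d^2/3+o(d^2)$. For all $|T|\le Kd$, therefore, $|T|d-V(T)\le d^2+o(d^2)$, and the bound improves to $0.9d^2$ if $|T|\notin[0.9d,q+\sqrt d]$. If only $T_1$ is larger than $Kd$, then
\[
V(\cT)=V_0-\sum_{g\ge2}\{|T_g|d-V(T_g)\}+o(d^2),
\]
and \eqref{eq:gap} follows. Suppose instead that at least two parts are larger than $Kd$. Each of them has $Q(T)-V(T)\le(1/2+\epsilon/4)d^2+o(d^2)$, by Lemma~\ref{lem:det}(i). By \eqref{eq:norms}, each other part has $Q(T)-V(T)\le d^2+o(d^2)$. Summing gives $V(\cT)\ge Nd-(G-1+\epsilon/2)d^2-o(d^2)$, which again implies \eqref{eq:gap}.

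Since $V_0\sim Nd$ and $N=o(d^2)$, \eqref{eq:sandwich} and \eqref{eq:gap} show that, for every $\vartheta$,
\begin{equation}\label{eq:post}
\sum_{\cT\text{ not collapsed}}e^{\ell_c(\vartheta,\cT)}\le e^{\ell^*-cd^2}.
\end{equation}
Together with \eqref{eq:map}, this proves the assertion about MAP partitions.

\paragraph{Step 2: the large component of an MLE.}
Suppose that $\vartheta$ is an MLE. Let $z_{ig}\in(0,1)$ be its posterior probabilities, and put $n_g=\sum_iz_{ig}$. Label its MAP partition $\cT$ so that $T_1$ is the large part. Then $n_1\ge|T_1|/G$.

Drawing the labels independently with probabilities $z_{ig}$ gives a collapsed partition with probability at least $1-e^{-cd^2}$, by \eqref{eq:post}. Hence $n_g\le2d$ for $g\ge2$. Otherwise, by Chebyshev's inequality, parts $1$ and $g$ would both exceed $1.5d$ with probability tending to one. In particular, $R_0=\{i:z_{i1}<1/2\}$ has at most $4Gd$ members. Lemma~\ref{lem:del} gives
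\begin{equation}\label{eq:gram}
\sum_iz_{i1}\zeta_i\zeta_i'\succeq\tfrac12(1-\|H_{R_0R_0}\|)\sum_i\zeta_i\zeta_i'\succeq\tfrac14\sum_i\zeta_i\zeta_i'.
\end{equation}

An MLE maximizes the EM objective formed from its own posterior probabilities. Thus $\pi_g=n_g/N$, and $B_g$ is the weighted least squares estimate. If $W_g$ is the weighted residual matrix, then $0\prec W_g\preceq W$ and
\[
\Sigma_{Yg}=\lambda W_g/|W_g|^{1/d},\qquad\lambda=N^{-1}\sum_g|W_g|^{1/d}\le GV_0/(Nd)\le C.
\]
In particular, $\Sigma_{Y1}^{-1}\preceq NW_1^{-1}$. Block inversion and \eqref{eq:gram} give
\[
M_{i1}\le N\zeta_i'\Bigl(\sum_jz_{j1}\zeta_j\zeta_j'\Bigr)^{-1}\zeta_i\le4NH_{ii}\le Cd.
\]
Next, compare the covariate part of the EM objective with its value at $\mu_g=0$ and $\Sigma_{Xg}=I$. Equal volumes and \eqref{eq:gram} yield
\[
\log|\Sigma_{X1}|+c\,(\tr\Sigma_{X1}^{-1}+\mu_1'\Sigma_{X1}^{-1}\mu_1)\le C.
\]
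So $(\mu_1,\Sigma_{X1})$ lies in a fixed compact set. Since $\|x_i\|^2\le C\log d$ and the volumes are equal,
\begin{equation}\label{eq:xratio}
\phi_p(x_i|\mu_g,\Sigma_{Xg})\le d^C\phi_p(x_i|\mu_1,\Sigma_{X1}).
\end{equation}
It follows that, for $g\ge2$,
\begin{equation}\label{eq:odds}
z_{ig}\le\frac{z_{ig}}{1-z_{ig}}\le\frac{z_{ig}}{z_{i1}}\le\exp(Cd-M_{ig}/2).
\end{equation}

\paragraph{Step 3: each small component requires a flat set.}
Fix $g\ge2$, and write $z_i=z_{ig}$ and $M_i=M_{ig}$. Renumber the observations so that $z_1\ge z_2\ge\cdots$. Put $F=\{1,\dots,q+1\}$ and $\delta=z_{q+1}$. By changing only $B_g$ and $\Sigma_{Yg}$, at fixed volume, the distances of the first $q$ observations can be made arbitrarily small. This cannot increase the likelihood, so
\begin{equation}\label{eq:local}
\sum_{i\le q}\log(1-z_i+z_ie^{M_i/2})\le\sum_{i>q}\log\frac1{1-z_i}.
\end{equation}

We first show that $\delta\ge d^{-C}$, and may assume that $\delta\le1/e$. By Jensen's inequality, \eqref{eq:local} gives $\sum_{i\le q}z_iM_i\le4N\delta$. For $i>q$, \eqref{eq:odds} gives $z_iM_i\le\delta\{Cd+2\log(1/\delta)\}$. Hence
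\[
d|W_g|^{1/d}=\lambda\sum_iz_iM_i\le CNd\,\delta\log(1/\delta).
\]
On the other hand, the $\zeta_i$, $i\in F$, form a square matrix, so
\[
|W_g|\ge\frac{|\sum_{i\in F}z_i\zeta_i\zeta_i'|}{|\sum_{i\in F}z_ix_i^*x_i^{*\prime}|}\ge|W_F|\prod_{i\in F}z_i.
\]
Because $|T_g|\ge0.9d$, at least $0.9d$ of these weights are at least $1/G$. The others, fewer than $d/2$, are at least $\delta$. Thus $d|W_g|^{1/d}\ge c\,\delta^{1/2}V(F)$. By Lemma~\ref{lem:det}(ii), $V(F)\ge d^{-C}$. The two bounds give $\delta^{1/2}\log(1/\delta)\ge d^{-C}$, and so $\delta\ge d^{-C}$ for a larger $C$.

Let $a$ be the largest integer in $[1,\sqrt d]$ with $z_{q+a}\ge\min(\delta,1/G)$, and put $A=\{1,\dots,q+a\}$. Observations with $z_i>1/2$ belong to $T_g$. They number at most $q+\sqrt d$, so they all lie in $A$. By \eqref{eq:odds}, the right side of \eqref{eq:local} is at most $Cad+2n_g$. The left side is at least
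\[
\sum_{i\le q}(M_i/2+\log z_i)\ge\tfrac12\sum_{i\le q}M_i-Cd\log d.
\]
For $q<i\le q+a$, \eqref{eq:odds} gives $M_i\le Cd$. With Lemma~\ref{lem:det}(ii), we obtain
\[
\tfrac13d^{2-5K/a}\le V(A)\le\lambda\sum_{i\in A}M_i\le Cd(a+\log d).
\]
The last expression is $O(d^{3/2})$, which forces $a\le15K$. Then $V(F)\le V(A)\le Cd\log d$, so $F$ is flat. Since $a+1\le\sqrt d$, every observation with $z_i\ge1/G$ lies in $A$, and therefore $T_g\subseteq A$.

Thus each small MAP part is contained in a flat set together with $O(1)$ further observations. If $N\le d^{1.4}$, this contradicts Lemma~\ref{lem:flat}.

\paragraph{Step 4: flat sets are not optimal.}
Let $N>d^{1.4}$, and put $R=T_2\cup\dots\cup T_G$. The MAP partition has posterior probability at least $G^{-|R_0|}\prod_{i\notin R_0}z_{i1}\ge e^{-Cd}$. Write $\ell_X=\sum_{i=1}^N\log\phi_p(x_i|\mu_1,\Sigma_{X1})$. By \eqref{eq:xratio}, \eqref{eq:delete}, and $V(\cT)\ge V(R^c)$,
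\[
\ell(\vartheta)\le\ell_c(\vartheta,\cT)+Cd\le\ell_X+\Psi(V_0)+\Lambda(R)/2+Cd\log d.
\]
Let $R'$ consist of the $(G-1)q$ observations with the largest $\|e_i\|$, and split it into $G-1$ parts of size $q$. Give each of these weight $q/N$, and give every component the covariate parameters $(\mu_1,\Sigma_{X1})$. Taking the supremum over the response parameters yields
\[
\ell^*\ge\ell_X+\Psi(V_0)+\Lambda(R')/2-Cd\log d.
\]
By Step 3, $|R|\le|R'|+O(1)$. By Step 3, \eqref{eq:norms}, and Lemma~\ref{lem:flat},
\[
Q(R')-Q(R)\ge2(G-1)d^{3/2}\Bigl\{\sqrt{\log(N/d^{1.1})}-\sqrt{\log(N/d^{1.4})}\Bigr\}-Cd .
\]
The expression in braces is at least $0.15\sqrt{\log d}$, because $N\le d^2$. Now \eqref{eq:fine} gives $\Lambda(R')-\Lambda(R)\ge cd^{3/2}\sqrt{\log d}$. Hence $\ell^*>\ell(\vartheta)$, a contradiction. \qed

\subsection{Proof of part (b)}

Condition on the labels, and apply Lemma~\ref{lem:det}(iii) within each true group, where $\kappa=0$. The true partition has $V(\cT)=Nd-d^2+o(d^2)$. By \eqref{eq:sandwich},
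\[
\ell^*\ge\Psi(Nd)+d^2/2-o(d^2).
\]
For the full sample, the same lemma gives $\Psi(V_0)=\Psi(Nd)-N\kappa+d^2/4+o(d^2)$. If one part of $\cT$ has at most $q$ members, then \eqref{eq:sandwich}, \eqref{eq:delete}, and Lemma~\ref{lem:del} give, for all $\vartheta$,
\[
\ell_c(\vartheta,\cT)\le\Psi(Nd)-N\kappa+3d^2/4+o(d^2)\le\ell^*-cd^2.
\]
By \eqref{eq:map}, a maximizing sequence therefore has a subsequence with a fixed MAP partition $\cT$, both of whose parts are larger than $q$, and with $\ell_c$ bounded below. The residual matrices of both parts are nonsingular in both blocks, so the upper level sets of $\ell_c(\cdot,\cT)$ are compact. The covariance constraints are closed. Hence the subsequence has a limit point in the model, and this is an MLE. \qed

\section{Proof of Theorem~\ref{thm:bic}}\label{app:bic}

Assertions again hold with probability tending to one. After a rotation and a scalar rescaling of $y$, the matrix $\Sigma_0$ is diagonal with determinant one and eigenvalues in $[c,C]$. Let $\varepsilon_i$ be the true errors. Let $\ell_0$ be the one-component log-likelihood at the true response parameters and the one-component estimates of the covariate parameters.

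Apply Bartlett's decomposition from Appendix~\ref{app:main} to the standardized errors, with $r=0$. The one-component maximum exceeds $\ell_0$ by
\[
\tfrac12\beta+\tfrac12\sum_{j=1}^d\{\rho_j-N-N\log(\rho_j/N)\}=d^2/4+O_P(d+d^3/N).
\]

Let $T$ consist of the $k=\lfloor0.9d\rfloor$ observations with the smallest $|\varepsilon_{i1}|$. These values are at most $Cd/N$. The other coordinates are independent of this selection. By (F2), they form a $k\times(d-1)$ matrix whose $k$ singular values are at least $c\sqrt d$. So there is $w\in\R^{d-1}$, with $\|w\|\le Cd/N$, such that $(1,-w')\varepsilon_i=0$ for all $i\in T$. Let $\Gamma$ be the plane rotation taking the first coordinate vector to the direction of $(1,-w')'$. Then $\Gamma-I$ has rank at most two and norm $O(d/N)$.

Give both components the true regression coefficients and the covariate parameters used in $\ell_0$. Take $\pi_2=k/N$ and
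\[
\Sigma_{Y1}=\Gamma\Sigma_0\Gamma',\qquad
\Sigma_{Y2}=\Gamma\operatorname{diag}(\eta^{d-1},\eta^{-1},\dots,\eta^{-1})\Gamma'.
\]
This pair has structure EVE. The matrix $\Sigma_{Y1}^{-1}-\Sigma_0^{-1}$ has rank at most four and norm $O(d/N)$, and $\|\sum_i\varepsilon_i\varepsilon_i'\|\le CN$. The rotation therefore changes $\sum_iM_{i1}$ by $O(d)$. As $\eta\to0$, $M_{i2}\to0$ on $T$, whereas $\sum_{i\in T}M_{i1}=(0.9+o(1))d^2$. In the partition $(T^c,T)$, the weights cost $O(d\log N)$. The two-component supremum is thus at least $\ell_0+(0.45-o(1))d^2$, which exceeds the one-component maximum by $(0.2-o(1))d^2$. The second component adds $O(d)$ parameters, so the BIC penalty rises by only $O(d\log N)=o(d^2)$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Cand\`es, E.~J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Annals of Statistics} 48, 27--42.
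\item Celeux, G. and Govaert, G. (1995). Gaussian parsimonious clustering models. \emph{Pattern Recognition} 28, 781--793.
\item Coretto, P. and Hennig, C. (2023). Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes. arXiv:2311.06108.
\item Dang, U.~J., Punzo, A., McNicholas, P.~D., Ingrassia, S., and Browne, R.~P. (2017). Multivariate response and parsimony for Gaussian cluster-weighted models. \emph{Journal of Classification} 34, 4--34. arXiv:1411.0560.
\item Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366. North-Holland.
\item Day, N.~E. (1969). Estimating the components of a mixture of normal distributions. \emph{Biometrika} 56, 463--474.
\item Drton, M., Kuriki, S., and Hoff, P. (2021). Existence and uniqueness of the Kronecker covariance MLE. \emph{Annals of Statistics} 49, 2721--2754.
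\item Garc\'ia-Escudero, L.~A., Gordaliza, A., Greselin, F., Ingrassia, S., and Mayo-Iscar, A. (2017). Robust estimation of mixtures of regressions with random covariates, via trimming and constraints. \emph{Statistics and Computing} 27, 377--402.
\item Garc\'ia-Escudero, L.~A., Mayo-Iscar, A., and Riani, M. (2020). Model-based clustering with determinant-and-shape constraint. \emph{Statistics and Computing} 30, 1363--1380.
\item Gershenfeld, N. (1997). Nonlinear inference and cluster-weighted modeling. \emph{Annals of the New York Academy of Sciences} 808, 18--24.
\item Hathaway, R.~J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. \emph{Annals of Statistics} 13, 795--800.
\item Ingrassia, S., Minotti, S.~C., and Vittadini, G. (2012). Local statistical modeling via a cluster-weighted approach with elliptical distributions. \emph{Journal of Classification} 29, 363--401.
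\item Ingrassia, S. and Rocci, R. (2007). Constrained monotone EM algorithms for finite mixture of multivariate Gaussians. \emph{Computational Statistics and Data Analysis} 51, 5339--5351.
\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics} 28, 1302--1338.
\item Maronna, R. and Jacovkis, P.~M. (1974). Multivariate clustering procedures with variable metrics. \emph{Biometrics} 30, 499--505.
\item Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\end{list}

\end{document}
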